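\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\mathscr L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Call}{\mathsf C}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Convergence Rates for the Bass Gradient Flow\\ without Compactness or Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L^2$-gradient flow of the Bass functional, introduced by Backhoff-Veraguas, Pammer and Schachermayer, is a method for computing stretched Brownian motion between two laws $\mu,\nu$ in convex order. The known exponential rates concern bounded trajectories, and hence irreducible pairs with $\mu$ compactly supported. We study the speed of the flow without these restrictions.

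On the line, for all marginals and initial states with finite second moments, the value and the martingales generated by the flow converge at rate $t^{-1/3}$, and the calibration error decays at rate $t^{-2/3}$. The exponents are optimal and the constants depend only on variances. We also extend exponential convergence on the line to marginals with unbounded support, and give an explicit exponent which is exact for Gaussians. In every dimension $d\ge2$, by contrast, the flow can be arbitrarily slow, even for compactly supported irreducible marginals.
\end{abstract}

\section{Introduction}

\subsection{The martingale Benamou--Brenier problem}

Consider $\mu,\nu\in\mathcal P_2(\R^d)$ in convex order, written $\mu\le_{cx}\nu$. We fix $X\sim\mu$ and an independent standard Brownian motion $W$. We put $\Gamma:=W_1$ and $\mathcal F_s:=\sigma(X,(W_u)_{u\le s})$, and write $\gamma_s$ for the centred Gaussian law with covariance $sI_d$. The martingale Benamou--Brenier problem \cite{BBHK,HT} is
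\begin{equation}\label{eq:MBB}
P=P(\mu,\nu):=\sup_{\substack{M_s=X+\int_0^s\sigma_u\,dW_u\\ M_1\sim\nu}}
\E\Big[\int_0^1\operatorname{tr}(\sigma_s)\,ds\Big],
\end{equation}
where $M$ ranges over martingales. By It\^o's isometry the objective equals $\E[\Gamma\cdot M_1]$. An optimizer exists and is unique in law. It is called \emph{stretched Brownian motion}. Writing $\MCov(\rho,\rho')$ for the maximum of $\E[A\cdot A']$ over all $A\sim\rho$, $A'\sim\rho'$, one has by \cite[Theorem 2.2]{BBHK}
\begin{equation}\label{eq:static}
P=\sup_\pi\int\MCov(\pi_x,\gamma_1)\,\mu(dx),
\end{equation}
where $\pi=\mu(dx)\pi_x(dy)$ runs through the martingale couplings of $\mu$ and $\nu$. The pair $(\mu,\nu)$ is \emph{irreducible} if each set $A\times B$ with $\mu(A)\nu(B)>0$ is charged by some martingale coupling.

\subsection{The Bass functional and its gradient flow}

According to \cite[Theorem 1.5]{BST},
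\begin{equation}\label{eq:dual}
P=\inf_{\alpha\in\mathcal P_2(\R^d)}\mathcal V(\alpha),\qquad
\mathcal V(\alpha):=\MCov(\alpha*\gamma_1,\nu)-\MCov(\alpha,\mu).
\end{equation}
In \cite{BPS} the \emph{Bass functional} $\mathcal V$ is lifted to $H:=L^2(\sigma(X);\R^d)$ by setting
\[
V(Z):=\MCov(\Law(Z+\Gamma),\nu)-\E[Z\cdot X].
\]
We have $\inf V=P$. Indeed, $V(Z)\ge\mathcal V(\Law(Z))$, while Jensen's inequality gives $V(\E[A|X])\le\mathcal V(\alpha)$ for an optimal coupling $(A,X)$ of $\alpha$ and $\mu$.

We denote the $L^2$ norm and scalar product by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the $L^1$ norm by $\|\cdot\|_1$. For $Z\in H$, let $T_Z$ be the Brenier map from $\Law(Z+\Gamma)$ to $\nu$, and set
\[
Y_Z:=T_Z(Z+\Gamma),\qquad S_Z:=T_Z*\gamma_1,\qquad X_Z:=\E[Y_Z|X]=S_Z(Z).
\]
The process $M^Z_s:=\E[Y_Z|\mathcal F_s]$ is the \emph{Bass martingale} associated with $Z$. It has terminal law $\nu$, but starts at $X_Z$ instead of $X$. By \cite[Lemma 2.1]{BPS}, $V$ is convex and continuously differentiable, with
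\begin{equation}\label{eq:grad}
DV(Z)=X_Z-X,\qquad\text{so that}\qquad V(Z)=\E[\Gamma\cdot Y_Z]+\langle Z,DV(Z)\rangle .
\end{equation}
The \emph{Bass gradient flow} is the solution of $\frac d{dt}Z_t=-DV(Z_t)$. By the Hilbert space theory \cite[Theorems 3.1 and 3.2]{Bre} it exists and is unique for every $Z_0\in H$. Moreover $\frac d{dt}V(Z_t)=-\|DV(Z_t)\|^2$, and both $\|DV(Z_t)\|$ and the distance between two solutions are non-increasing. As $DV$ is centred, $\E[Z_t]$ is constant. If $\mu$ is a Dirac mass the flow is stationary, and we exclude this trivial case from now on.

\subsection{Main results}

The results of \cite{BPS} are proved under the following hypothesis.

\medskip\noindent\textbf{Assumption (A):} The pair $(\mu,\nu)$ is irreducible, $\nu$ has compact support, and $\supp\mu$ lies in the interior $I$ of the convex hull of $\supp\nu$.\medskip

Under (A) the flow converges in norm to a bounded minimizer \cite[Theorem 1.8]{BPS}. The convergence is exponential if $d=1$, $Z_0$ is bounded, and $\nu$ has a density bounded away from zero and infinity on $I$ \cite[Theorem 1.9]{BPS}. Ercan \cite[Theorem 18.9]{Erc} has since proved the conjectured exponential rate in every dimension, using strong convexity along bounded trajectories. A bounded minimizer can exist only if $\mu$ is compactly supported in $I$, so this approach does not reach Gaussian marginals. For reducible pairs there is no minimizer at all.

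Our first result gives the optimal rates on the line under no assumption beyond second moments.

\begin{theorem}\label{thm:universal}
Let $d=1$, let $\mu\le_{cx}\nu$ be arbitrary in $\mathcal P_2(\R)$, and let $Z_0\in H$. Denote by $m$ and $r$ the standard deviations of $\nu$ and $Z_0$. Then $M^{Z_t}$ converges in $L^2$ to a stretched Brownian motion $M^\star$ from $\mu$ to $\nu$, and for all $t>0$
\begin{align}
V(Z_t)-P&\le \tfrac65\,m^{2/3}\,t^{-1/3}+r^2\,t^{-1},\label{eq:r1}\\
\|X_{Z_t}-X\|&\le 2\,m^{1/3}\,t^{-2/3}+2r\,t^{-1},\label{eq:r2}\\
\sup_{0\le s\le1}\|M^{Z_t}_s-M^\star_s\|_1&\le 13\,m^{2/3}\,t^{-1/3}+13\,(mr)^{1/2}\,t^{-1/2}.\label{eq:r3}
\end{align}
None of the three leading exponents can be improved. If $\nu$ has compact support, then also $\big\|\sup_s|M_s^{Z_t}-M_s^\star|\big\|=O(t^{-1/3})$.
\end{theorem}

We next ask when the rate is exponential. Let $d=1$ and write $Q_\rho$ for the left-continuous quantile function of a law $\rho$. Minimizers of $V$ are unique up to additive constants (Lemma \ref{lem:identity}). If they exist, $Z^\star$ denotes the one with $\E[Z^\star]=\E[Z_0]$. We then write $T_\star,S_\star$ for $T_{Z^\star},S_{Z^\star}$, and $K$ for the convex hull of $\supp\Law(Z^\star)$. Note that $S_\star'(Z^\star)$ is the volatility of $M^\star$ at time zero.

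\medskip\noindent\textbf{Assumption (B):} $V$ has a minimizer, and
\begin{enumerate}[label=(B\arabic*)]
\item $Q_\mu(p)-Q_\mu(p/2)$ and $Q_\mu(1-p/2)-Q_\mu(1-p)$ are bounded for $p\in(0,\frac12]$;
\item $\inf_{z\in K}\{T_\star(z+R)-T_\star(z-R)\}>0$ for some $R>0$.
\end{enumerate}

Condition (B1) asks for exponentially decaying tails, and (B2) keeps the kernels of $M^\star$ from degenerating. Both hold automatically if $Z^\star$ is bounded. Thus (A) implies (B), and part (i) below contains \cite[Theorem 1.9]{BPS} as well as the case $d=1$ of \cite[Theorem 1.8]{BPS}.

\begin{theorem}\label{thm:exp}
Let $d=1$.
\begin{enumerate}[label=(\roman*)]
\item Under (B), $\|Z_t-Z^\star\|\to0$ for every $Z_0\in H$. If $Z_0$ is bounded, there are $C,\kappa>0$ such that, for all $t\ge0$, we have $|Z_t|\le|Z^\star|+C$ and
\begin{equation}\label{eq:exp}
\|Z_t-Z^\star\|\le e^{-\kappa t}\|Z_0-Z^\star\|,\qquad V(Z_t)-P\le e^{-\kappa t}(V(Z_0)-P).
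\end{equation}
\item Suppose that $V$ has a minimizer, that $\mu$ is equivalent to Lebesgue measure on an interval, and that $\inf_KS_\star'=0$. Then $t^{-1}\log\|Z_t-Z^\star\|\to0$ for some bounded $Z_0$.
\end{enumerate}
\end{theorem}

For instance, if $\mu$ is log-concave and $\nu$ is uniformly log-concave or compactly supported, then (B) is necessary and sufficient for exponential convergence from all bounded states; see Remark \ref{rem:iff}.

The third result verifies (B) from the marginals alone and makes $\kappa$ explicit. We write $\rho\le_{disp}\rho'$ if $Q_{\rho'}-Q_\rho$ is non-decreasing. We say that $\mu$ has Poincar\'e constant $C_\mu$ if $\Var f(X)\le C_\mu\E[f'(X)^2]$ for all smooth Lipschitz $f$.

\begin{theorem}\label{thm:explicit}
Let $d=1$. Suppose that $\mu$ has Poincar\'e constant $C_\mu<\infty$ and that $\mu*\gamma_{\lambda^2}\le_{disp}\nu$ for some $\lambda>0$. Then (B) holds. If $Z_0$ is a non-decreasing $\lambda^{-1}$-Lipschitz function of $X$, for example $Z_0=0$, then \eqref{eq:exp} holds with
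\[
\kappa=\frac{\lambda^3}{\lambda^2+C_\mu}.
\]
For $\mu$ Gaussian and $\nu=\mu*\gamma_{\lambda^2}$, the first bound in \eqref{eq:exp} fails with any larger exponent.
\end{theorem}

The hypotheses hold, for example, if $\mu=e^{-f}dx$ and $\nu=e^{-g}dx$ have the same mean and $f''\ge a^{-2}>b^{-2}\ge g''$ on $\R$. In that case $\kappa=(b^2-a^2)^{3/2}/b^2$; see Remark \ref{rem:examples}.

Finally, the restriction to $d=1$ in Theorem \ref{thm:universal} is necessary. In higher dimensions no rate survives when just the last requirement of (A) is dropped.

\begin{theorem}\label{thm:slow}
Let $d\ge2$ and let $\omega$ be a positive function with $\omega(t)\to0$ as $t\to\infty$. There is an irreducible pair $\mu\le_{cx}\nu$ supported in $[-1,1]^d$ such that, for every $Z_0\in H$ and every optimizer $M^\star$ of \eqref{eq:MBB},
\[
\limsup_{t\to\infty}\frac{V(Z_t)-P}{\omega(t)}
=\limsup_{t\to\infty}\frac{\|M_1^{Z_t}-M_1^\star\|_1}{\omega(t)}=\infty .
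\]
\end{theorem}

We do not know whether Theorems \ref{thm:exp} and \ref{thm:explicit} have counterparts for $d\ge2$.

\subsection{Related literature}

The closest works are \cite{BPS} and \cite[Section 18]{Erc}, discussed above. The link between \eqref{eq:MBB} and Bass martingales comes from \cite{BBHK,BBST}, with a correction for $d\ge2$ in \cite{BHP}. A competing numerical method is the fixed-point iteration of \cite{CHL}. Its linear convergence on the line, for compactly supported marginals, is proved in \cite{AMP,AM}. These papers exploit order preservation, and so does our Proposition \ref{prop:barrier}. See \cite{HJLOP} for the multidimensional iteration and \cite{SS} for the convergence of dual optimizing sequences.

Theorem \ref{thm:universal} rests on two stability inequalities, Propositions \ref{prop:value} and \ref{prop:stab}. They are quantitative relatives of the continuity of one-dimensional stretched Brownian motion in its marginals \cite[Corollary 1.4]{BJMP}. The proof of the first combines Dupire's equation \cite{Dup} with the dual potentials of \cite{HT,BBST}. For uniformly log-concave $\nu$, a bound on the distance to the optimizer in terms of the deficit in \eqref{eq:MBB} is given in \cite[Section 1.10]{Erc}.

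Theorem \ref{thm:explicit} follows the scheme of \cite[Section 4]{BPS}, which pairs a second derivative formula with a contraction property of conditional expectations. We obtain the contraction from a Poincar\'e inequality by a known argument, cf.\ \cite{KO}. The building block for Theorem \ref{thm:slow} is a variant of the instability example of Br\"uckerhoff and Juillet \cite{BJ}. Instability of \eqref{eq:MBB} itself, among irreducible pairs, is shown in \cite[Theorem 1.5]{BHP}.

\section{The lifted Bass functional on the line}

In Sections 2--4 we take $d=1$. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and let $F_\nu$ be the distribution function of $\nu$. For $Z\in H$ put
\[
F_Z(b):=\E[\Phi(b-Z)],\qquad b_Z(y):=F_Z^{-1}(F_\nu(y))\quad(y\in I).
\]
Then $T_Z=Q_\nu\circ F_Z$, and $T_Z(b)>y$ if and only if $b>b_Z(y)$. Hence the Stieltjes measure $dT_Z$ is the image under $b_Z$ of Lebesgue measure on $I$.

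We have $Q_\nu(p)^2\min(p,1-p)\le\int y^2d\nu$ and $\min(F_Z(b),1-F_Z(b))\ge\frac34\Phi(-|b|-2\|Z\|)$. Therefore
\begin{equation}\label{eq:growth}
|T_Z(b)|\le Ce^{b^2/3},\qquad\text{uniformly for $Z$ in bounded subsets of $H$.}
\end{equation}
It follows that $S_Z$ is a smooth bijection from $\R$ onto $I$, with
\begin{equation}\label{eq:Sprime}
S_Z'(z)=\int\phi(b-z)\,dT_Z(b)>0.
\end{equation}
If $Z^n\to Z$ in $H$, then $T_{Z^n}\to T_Z$ outside a countable set. So $S_{Z^n}\to S_Z$ and $S_{Z^n}'\to S_Z'$ locally uniformly.

Write $Z_0=\zeta_0(X)$. By the above, the equation
\begin{equation}\label{eq:ode}
\partial_t\zeta_t(x)=x-S_{Z_t}(\zeta_t(x))
\end{equation}
has a unique solution for each $x$. It is global, since the right-hand side decreases in the unknown. The pathwise integral $Z_0-\int_0^tDV(Z_u)\,du$ is a version of the flow which almost surely solves \eqref{eq:ode} with $x=X$. Hence $Z_t=\zeta_t(X)$. Since $S_{Z_t}$ is increasing, \eqref{eq:ode} also gives
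\begin{equation}\label{eq:order}
x\le x'\quad\Longrightarrow\quad t\mapsto(\zeta_t(x)-\zeta_t(x'))_+\ \text{ is non-increasing.}
\end{equation}

The following identity is used throughout.

\begin{lemma}\label{lem:identity}
For $Z,\tilde Z\in H$ and $y\in I$ put
\[
h:=Z-\tilde Z,\qquad k(y):=b_Z(y)-b_{\tilde Z}(y),\qquad
\Delta(y):=\one_{\{Y_Z>y\}}-\one_{\{Y_{\tilde Z}>y\}}.
\]
If $\Delta(y)\ne0$, then $\Delta(y)=\sgn(h-k(y))$. For every non-decreasing $f:\R\to\R$ with $f(h)\in H$,
\begin{equation}\label{eq:identity}
\langle X_Z-X_{\tilde Z},f(h)\rangle=\int_I\E[\Delta(y)f(h)]\,dy
=\int_I\E\big[|\Delta(y)|\,|f(h)-f(k(y))|\big]dy.
\end{equation}
In particular, $DV(Z)=DV(\tilde Z)$ if and only if $h$ is constant.
\end{lemma}

\begin{proof}
The two events in $\Delta(y)$ are $\{\Gamma>b_Z(y)-Z\}$ and $\{\Gamma>b_{\tilde Z}(y)-\tilde Z\}$, which gives the sign rule. We have $\int_I\Delta\,dy=Y_Z-Y_{\tilde Z}$ and $\int_I|\Delta|\,dy=|Y_Z-Y_{\tilde Z}|$, so the first equality follows from Fubini's theorem. Both $Y_Z$ and $Y_{\tilde Z}$ have law $\nu$, so $\E[\Delta(y)]=0$. We may thus subtract the constant $f(k(y))$ from $f(h)$, and the sign rule yields the second equality.

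If $h$ is constant, then $Y_Z=Y_{\tilde Z}$. For the converse take $f=\mathrm{id}$ and note that $\PP(\Delta(y)\ne0\,|\,X)>0$ on $\{h\ne k(y)\}$.
\end{proof}

\section{The universal rate}

\subsection{Two stability inequalities and their consequence}

The first inequality limits how much a Bass martingale can gain in \eqref{eq:MBB} by starting at the wrong point. The second shows that the starting point determines it in a H\"older continuous way.

\begin{proposition}\label{prop:value}
For every $Z\in H$ we have $\E[\Gamma Y_Z]\le P+\sqrt{2m\|X_Z-X\|}$. Equivalently,
\begin{equation}\label{eq:loj}
V(Z)-P\le\sqrt{2m\|DV(Z)\|}+\langle Z,DV(Z)\rangle .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:stab}
For all $Z,\tilde Z\in H$ we have
\[
\|Y_Z-Y_{\tilde Z}\|_1\le9\sqrt{m\|X_Z-X_{\tilde Z}\|_1}.
\]
If $I$ has finite length $|I|$, then also $\|Y_Z-Y_{\tilde Z}\|^2\le|I|\,\|X_Z-X_{\tilde Z}\|_1$.
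\end{proposition}

Both are proved in Subsection \ref{ssec:proofs}.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
\emph{The value.} Fix $t>0$. Let $\bar Z$ minimize $V+\|\cdot-Z_0\|^2/(2t)$, so that $\bar Z=Z_0-tDV(\bar Z)$, and put $g:=\|DV(\bar Z)\|$. For $u\le t$, convexity gives
\[
\tfrac12\tfrac d{du}\|Z_u-\bar Z\|^2\le V(\bar Z)-V(Z_u)\le V(\bar Z)-V(Z_t).
\]
Integrating, $V(Z_t)\le V(\bar Z)+tg^2/2$. Since $DV$ is centred, $\langle\bar Z,DV(\bar Z)\rangle\le rg-tg^2$. By \eqref{eq:loj},
\[
V(Z_t)-P\le\Big(\sqrt{2mg}-\frac{tg^2}4\Big)+\Big(rg-\frac{tg^2}4\Big)
\le\frac34\Big(\frac{4m^2}t\Big)^{1/3}+\frac{r^2}t,
\]
where each bracket was maximized over $g\ge0$. This implies \eqref{eq:r1}.

\emph{The gradient.} As $\|DV(Z_u)\|$ is non-increasing,
\[
\|DV(Z_t)\|^2\le\frac2t\int_{t/2}^t\|DV(Z_u)\|^2du\le\frac2t\big(V(Z_{t/2})-P\big)
\le3m^{2/3}t^{-4/3}+4r^2t^{-2}.
\]
This implies \eqref{eq:r2}.

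\emph{The martingale.} By \eqref{eq:r2} and Proposition \ref{prop:stab}, $Y_{Z_t}$ is Cauchy in $L^1$ as $t\to\infty$. All these variables have law $\nu$, so they converge in $L^2$ to some $Y^\star\sim\nu$, and $\E[Y^\star|X]=X$. Integrating \eqref{eq:r2} gives $\|Z_t\|=O(t^{1/3})$, whence $\langle Z_t,DV(Z_t)\rangle\to0$. By \eqref{eq:grad} and \eqref{eq:r1} we obtain $\E[\Gamma Y^\star]=P$. By martingale representation, $M_s^\star:=\E[Y^\star|\mathcal F_s]$ is admissible in \eqref{eq:MBB}, and hence optimal.

Now take $Z=Z_t$ and $\tilde Z=Z_u$ in Proposition \ref{prop:stab} and let $u\to\infty$. This gives $\|Y_{Z_t}-Y^\star\|_1\le9\sqrt{m\|X_{Z_t}-X\|}$, and \eqref{eq:r3} follows. For compactly supported $\nu$, use the second bound of Proposition \ref{prop:stab} and Doob's inequality.

\emph{Optimality.} Let $\mu=\gamma_{a^2}$ and $\nu=\gamma_{m^2}$ with $0<a\le m$, and let $Z_0=0$. Then $Z_t=L_tX$, where $L_0=0$ and
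\begin{equation}\label{eq:gauss}
\dot L_t=1-\frac{mL_t}{\sqrt{1+a^2L_t^2}},\qquad
Y_{Z_t}=\frac{m(L_tX+\Gamma)}{\sqrt{1+a^2L_t^2}},\qquad
V(Z_t)=m\sqrt{1+a^2L_t^2}-a^2L_t.
\end{equation}
For $a=m=1$ we have $P=0$ and $M_1^\star=X$. Moreover $L_t\to\infty$ and $\dot L_t\sim1/(2L_t^2)$, so $L_t\sim(3t/2)^{1/3}$. The left-hand sides of \eqref{eq:r1}--\eqref{eq:r3} are asymptotic to $1/(2L_t)$, $1/(2L_t^2)$ and $\sqrt{2/\pi}/L_t$, respectively.
\end{proof}

\begin{remark}
For $a<m=1$ the Gaussian pair is irreducible, with $P=\sqrt{1-a^2}$ and $M_1^\star=X+\sqrt{1-a^2}\,\Gamma$. Letting $a\uparrow1$ for fixed $t$ shows that the exponents in the uniform bounds \eqref{eq:r1}--\eqref{eq:r3} are also optimal among irreducible pairs.
\end{remark}

\subsection{Postponed proofs}\label{ssec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Write $\Call_\eta(y):=\int(x-y)_+\,\eta(dx)$ for the call function of a law $\eta$. We split space-time according to whether the call function of $M^Z_s$ has already passed $\Call_\mu$.

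\emph{Step 1: Dupire's equation.} Let $M:=M^Z$ and $T^s:=T_Z*\gamma_{1-s}$. By \eqref{eq:growth}, $T^s(b)$ is smooth on $[0,1)\times\R$, has positive derivative in $b$, and maps $\R$ onto $I$. As $M_s=T^s(Z+W_s)$, we have $dM_s=\sigma(s,M_s)\,dW_s$ with $\sigma(s,\cdot):=(T^s)'\circ(T^s)^{-1}$. For $0<s<1$ the variable $M_s$ has a density $\rho(s,\cdot)$. Both $\sigma$ and $\rho$ are continuous on $D:=(0,1)\times I$.

Put $\Call(s,y):=\E(M_s-y)_+$. It\^o's formula, applied to functions whose second derivative lies in $C_c(I)$, and It\^o's isometry give
\begin{equation}\label{eq:dupire}
\partial_s\Call=\tfrac12\sigma^2\rho\quad\text{on }D,\qquad
\E[\Gamma Y_Z]=\iint_D\sigma\rho\,dy\,ds.
\end{equation}
Let $U:=\{(s,y)\in D:\Call(s,y)>\Call_\mu(y)\}$. This set is open, and we denote its sections by $U_s$.

\emph{Step 2: the contribution of $D\setminus U$.} By Cauchy--Schwarz, \eqref{eq:dupire} and the monotonicity of $\Call$ in $s$,
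\[
\Big(\iint_{D\setminus U}\sigma\rho\Big)^2\le\iint_{D\setminus U}2\,\partial_s\Call
\le2\int\big(\Call_\mu(y)-\Call(0,y)\big)_+dy.
\]
Let $f$ be convex with $f''=\one_{\{\Call_\mu>\Call(0,\cdot)\}}$. Since $X$ and $X_Z$ have the same mean, the last integral equals
\[
\E[f(X)-f(X_Z)]\le\E[f'(X)(X-X_Z)]\le\sqrt{\Var f'(X)}\,\|X-X_Z\|\le m\|X-X_Z\|.
\]
Here we used that $f'$ is $1$-Lipschitz and $\Var X\le m^2$. As $P=\inf V$, it remains to show that
\begin{equation}\label{eq:U}
\iint_U\sigma\rho\le V(\tilde Z)\qquad\text{for every }\tilde Z\in H.
\end{equation}

\emph{Step 3: dual potentials.} Let $v$ be a primitive of $T_{\tilde Z}$, put $v_s:=v*\gamma_{1-s}$, and let $\psi_s$ be the convex conjugate of $v_s$. The functions $\psi_s$ increase with $s\in[0,1]$. On $[0,1)\times I$ they are smooth, and the heat equation for $v_s$ becomes
\[
\partial_s\psi_s=\frac1{2\psi_s''}.
\]
In Fenchel's equality $(\tilde Z+\Gamma)Y_{\tilde Z}=\psi_1(Y_{\tilde Z})+v(\tilde Z+\Gamma)$, the left-hand side is integrable and both convex functions have affine minorants. So both terms on the right are integrable. Consequently each $\psi_s$ is integrable for every $\eta\le_{cx}\nu$, and
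\begin{equation}\label{eq:weak}
V(\tilde Z)=\int\psi_1\,d\nu+\E[v_0(\tilde Z)-\tilde ZX]\ge\int\psi_1\,d\nu-\int\psi_0\,d\mu.
\end{equation}

\emph{Step 4: the contribution of $U$.} The function $\max(\Call(s,\cdot),\Call_\mu)$ is convex and lies between $\Call_\mu$ and $\Call_\nu$. It is therefore the call function of a law $\eta_s$. These laws increase in convex order, with $\mu\le_{cx}\eta_0$ and $\eta_1=\nu$. On $U_s$ the law $\eta_s$ has density $\rho(s,\cdot)$. Put $\Psi(s):=\int\psi_s\,d\eta_s$. For $u<s$,
\[
\Psi(s)-\Psi(u)=\int(\psi_s-\psi_u)\,d\eta_s+\int_I\psi_u''\,(\Call_{\eta_s}-\Call_{\eta_u})\,dy.
\]
The second term comes from Taylor's formula for $\psi_u$, which extends to the endpoints of $I$ because $\psi_u$ is convex and lower semicontinuous.

Both integrands are non-negative, so $\Psi$ is non-decreasing. Restrict both integrals to $U_s$, divide by $s-u$, and let $u\uparrow s$. For each $y\in U_s$ we have $\Call_{\eta_u}(y)=\Call(u,y)$ when $u$ is close to $s$. Fatou's lemma thus gives, for almost every $s$,
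\[
\Psi'(s)\ge\int_{U_s}\Big(\frac1{2\psi_s''}+\frac{\psi_s''\sigma^2}2\Big)\rho\,dy\ge\int_{U_s}\sigma\rho\,dy.
\]
Hence $\iint_U\sigma\rho\le\Psi(1)-\Psi(0)\le\int\psi_1d\nu-\int\psi_0d\mu$, and \eqref{eq:U} follows from \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
We use the notation of Lemma \ref{lem:identity}, extend $\Delta$ by zero outside $I$, and put $\delta:=\|X_Z-X_{\tilde Z}\|_1$. We claim that for every bounded interval $J$
\begin{equation}\label{eq:local}
\E\Big[\Big(\int_J\Delta(y)\,dy\Big)^2\Big]\le|J|\,\delta.
\end{equation}
We may assume $J\subseteq I$. Let $f_y:=\sgn(\cdot-k(y))$, with $\sgn0=0$. If $\Delta(y)$ and $\Delta(y')$ are both non-zero, they are both equal to $\sgn(Y_Z-Y_{\tilde Z})$. By the sign rule, $k(y)$ and $k(y')$ then lie strictly on the same side of $h$. It follows that
\[
|f_y(h)-f_y(k(y'))|+|f_{y'}(h)-f_{y'}(k(y))|=2.
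\]
Indeed, both terms equal $1$ if $k(y)=k(y')$, and otherwise one equals $2$ and the other $0$. By symmetry in $y,y'$ and by \eqref{eq:identity}, the left-hand side of \eqref{eq:local} is at most
\[
\int_J\int_I\E\big[|\Delta(y')|\,|f_y(h)-f_y(k(y'))|\big]\,dy'\,dy
=\int_J\langle X_Z-X_{\tilde Z},f_y(h)\rangle\,dy\le|J|\,\delta.
\]
This proves \eqref{eq:local}. The choice $J=I$ gives the second assertion.

For the first, assume without loss of generality that $\nu$ is centred. Split $\R$ into $[-m,m]$ and the intervals $J_j^\pm:=\pm[2^jm,2^{j+1}m]$, $j\ge0$. The integral of $\Delta$ over $J_j^\pm$ vanishes outside an event of probability at most $2p_j^\pm$, where $p_j^\pm:=\nu(\pm y>2^jm)$. Chebyshev's inequality gives $p_j^++p_j^-\le4^{-j}$. By Cauchy--Schwarz and \eqref{eq:local},
\begin{align*}
\|Y_Z-Y_{\tilde Z}\|_1&\le\sqrt{2m\delta}+\sum_{j\ge0}\sqrt{2^jm\delta}\,\Big(\sqrt{2p_j^+}+\sqrt{2p_j^-}\Big)\\
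&\le\Big(\sqrt2+\frac2{1-2^{-1/2}}\Big)\sqrt{m\delta}\le9\sqrt{m\delta}.\qedhere
\end{align*}
\end{proof}

\section{Exponential convergence for unbounded marginals}

To prove \eqref{eq:exp} it suffices to show that, for all $t\ge0$,
\begin{equation}\label{eq:coercive}
\langle DV(Z_t),Z_t-Z^\star\rangle\ge\kappa\|Z_t-Z^\star\|^2.
\end{equation}
The first bound in \eqref{eq:exp} then follows from Gronwall's inequality. Moreover \eqref{eq:coercive} gives $\kappa\|Z_t-Z^\star\|\le\|DV(Z_t)\|$. By convexity, $\kappa(V(Z_t)-P)\le\|DV(Z_t)\|^2=-\frac d{dt}V(Z_t)$, which yields the second bound.

The difficulty is that $Z_t-Z^\star$ may be unbounded, while $V$ grows only linearly. We show that one-sided bounds are enough to overcome it.

\subsection{A barrier for the flow}

Call $w:\R\to\R$ \emph{up-crossing} if $w\le0$ to the left and $w\ge0$ to the right of some $s_0\in[-\infty,\infty]$. For functions of growth \eqref{eq:growth}, this property passes from $w$ to $w*\phi$. Indeed, for finite $s_0$ the ratio
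\[
\frac{(w*\phi)(b)}{\phi(b-s_0)}=\int w(s)\,e^{(s-s_0)b-(s^2-s_0^2)/2}\,ds
\]
is non-decreasing in $b$. This is the simplest case of variation diminishing \cite{Kar}.

\begin{proposition}\label{prop:barrier}
If $V$ has a minimizer and $Z_0$ is bounded, there is $C$ such that
\[
-(Z^\star)_--C\le Z_t\le(Z^\star)_++C\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
By reflection it suffices to prove the upper bound. Recall that $S_\star(Z^\star)=X$. Choose $a$ such that $A:=\{Z^\star>a\}=\{X>S_\star(a)\}$ has probability in $(0,1)$. The flow is bounded in $H$, as $\|Z_t-Z^\star\|$ is non-increasing. By \eqref{eq:order}, there is thus a constant $C_0$ such that
\begin{equation}\label{eq:C0}
Z_t\le2\|Z_0\|_\infty+\E[Z_t|A]\le C_0\qquad\text{on $A^c$, for all }t.
\end{equation}

For $N>0$ put $\hat Z:=Z^\star\one_A-N\one_{A^c}$. We claim that $DV(\hat Z)\ge0$ on $A$ if $N$ is large. The function $s\mapsto\PP(\hat Z\le s)-\PP(Z^\star\le s)$ is up-crossing at $-N$. Hence $F_{\hat Z}-F_{Z^\star}$, $T_{\hat Z}-T_\star$ and $S_{\hat Z}-S_\star$ are up-crossing, in turn.

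As $N\uparrow\infty$, $F_{\hat Z}$ increases to a continuous function $F_\infty$ with $F_{Z^\star}<F_\infty<1$. By left-continuity of $Q_\nu$, $T_{\hat Z}$ increases to $Q_\nu\circ F_\infty\ge T_\star$. This inequality is strict on an interval, since for $y\in I$ and $b$ slightly below $b_{Z^\star}(y)$ we have $T_\star(b)\le y<Q_\nu(F_\infty(b))$. By monotone convergence we can fix $N$ with $S_{\hat Z}(a)>S_\star(a)$. Then $S_{\hat Z}\ge S_\star$ on $[a,\infty)$. On $A$ we get $DV(\hat Z)=S_{\hat Z}(Z^\star)-S_\star(Z^\star)\ge0$, as claimed.

Since $\hat Z$ is bounded below, we can choose $C$ with $\hat Z+C\ge\max(C_0,\|Z_0\|_\infty)$. Then $G_t:=(Z_t-\hat Z-C)_+$ vanishes for $t=0$. By \eqref{eq:C0} it also vanishes on $A^c$ for all $t$. Lemma \ref{lem:identity} with $f=(\cdot-C)_+$ gives
\[
\tfrac12\tfrac d{dt}\|G_t\|^2=-\langle DV(Z_t),G_t\rangle\le-\langle DV(\hat Z),G_t\rangle\le0.
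\]
Thus $Z_t\le\hat Z+C\le(Z^\star)_++C$.
\end{proof}

\subsection{Coercivity along the flow}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(i) Bounded states are dense in $H$ and the flow is non-expansive, so it suffices to treat bounded $Z_0$. The bound on $|Z_t|$ is Proposition \ref{prop:barrier}, and we must prove \eqref{eq:coercive}. Fix $t$ and put $h:=Z_t-Z^\star$. All constants below are independent of $t$.

\emph{Step 1: dyadic blocks.} Let $\lambda>0$ be the infimum in (B2). By \eqref{eq:Sprime}, $S_\star'\ge\lambda\phi(R)$ on $K$. Consider the consecutive intervals
\[
A_j:=(2^{j-2},2^{j-1})\quad(j\le0),\qquad A_j:=(1-2^{-j},1-2^{-j-1})\quad(j\ge1).
\]
Their lengths lie between $2^{-|j|-2}$ and $2^{-|j|-1}$. The quantile function of $Z^\star$ is $q:=S_\star^{-1}\circ Q_\mu$. By (B1), its oscillation on $A_j\cup A_{j+1}$ is at most a constant $L$, for all $j$.

Let $U_j$, $j\in\mathbb Z$, be independent and uniform on $A_j$. With $\tau(x):=\min(|x|,1)$, put
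\[
\xi_j:=\zeta_t(Q_\mu(U_j))-q(U_j),\qquad\tau_j:=\tau(\xi_{j+1}-\xi_j).
\]
The law of $(Z^\star,h)$ is the mixture of the laws of $(q(U_j),\xi_j)$ with weights $|A_j|$.

\emph{Step 2: a lower bound for the dissipation.} Write $a(y):=b_{Z^\star}(y)-Z^\star$. By \eqref{eq:identity} with $f=\mathrm{id}$,
\[
\langle DV(Z_t),h\rangle=\int_I\E\Big[\big|\Phi(a(y)+k(y)-h)-\Phi(a(y))\big|\,|h-k(y)|\Big]dy.
\]
On $\{|a(y)|\le R+L\}$ the expression in brackets is at least $\phi(R+L+1)\,\tau(h-k(y))^2$.

Pick $z_j\in q(A_j)\subseteq K$ and let $I_j:=\{y\in I:|b_{Z^\star}(y)-z_j|\le R\}$. By (B2), $|I_j|\ge\lambda$. For $y\in I_j$ we have $|b_{Z^\star}(y)-q|\le R+L$ on $A_j\cup A_{j+1}$. Each block belongs to two such unions, and $\tau$ is subadditive. Hence, for some $c>0$,
\begin{equation}\label{eq:diss}
\begin{split}
\langle DV(Z_t),h\rangle
&\ge c\sum_j2^{-|j|}\int_{I_j}\E\big[\tau(\xi_j-k(y))^2+\tau(\xi_{j+1}-k(y))^2\big]dy\\
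&\ge\frac{c\lambda}2\sum_j2^{-|j|}\,\E[\tau_j^2].
\end{split}
\end{equation}

\emph{Step 3: removing the truncation.} By Proposition \ref{prop:barrier}, $-(Z^\star)_+-C\le h\le(Z^\star)_-+C$. By \eqref{eq:order}, $\xi_j-\xi_{j+1}\le2\|Z_0\|_\infty+L$. So there is $C_1\ge1$ such that almost surely
\[
\xi_j\le C_1\quad(j\ge0),\qquad\xi_j\ge-C_1\quad(j\le0),\qquad\xi_j-\xi_{j+1}\le C_1\quad(j\in\mathbb Z).
\]
For $i\le0\le j$ these bounds give
\begin{align*}
\xi_i-\xi_j&\le\sum_{i\le l<j}(\xi_l-\xi_{l+1})_+\le C_1\sum_{i\le l<j}\tau_l,\\
\xi_j-\xi_i&\le\min\Big(2C_1,\sum_{i\le l<j}|\xi_{l+1}-\xi_l|\Big)\le2C_1\sum_{i\le l<j}\tau_l.
\end{align*}
By Cauchy--Schwarz, $(\sum_{0\le l<j}\tau_l)^2\le3\sum_{0\le l<j}2^{(j-l)/2}\tau_l^2$. Multiply by $2^{-j}$, sum over $j\ge1$, and treat negative indices in the same way. This gives the discrete Hardy inequality
\[
\sum_{j\ne0}2^{-|j|}(\xi_j-\xi_0)^2\le C_2\sum_l2^{-|l|}\tau_l^2.
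\]
By independence, $\E(\xi_j-\E\xi_0)^2\le\E(\xi_j-\xi_0)^2$ for $j\ne0$, and $\Var\xi_0\le\E(\xi_1-\xi_0)^2$. Since $h$ is centred,
\[
\|h\|^2\le\sum_j|A_j|\,\E(\xi_j-\E\xi_0)^2\le C_3\sum_l2^{-|l|}\,\E[\tau_l^2].
\]
Together with \eqref{eq:diss}, this proves \eqref{eq:coercive}.

\medskip
(ii) Let $J$ be the interior of $\supp\mu$ and put $\zeta^\star:=S_\star^{-1}$. The continuous function $S_\star'\circ\zeta^\star$ does not depend on the normalization of $Z^\star$, and its infimum over $J$ is zero. For $j\ge1$ choose $x_j\in J$ with $S_\star'(\zeta^\star(x_j))<1/j$ at which the distribution function of $\mu$ has a positive derivative. Start the flow from $\zeta_0:=\sum_j2^{-j}\one_{(x_j,\infty)}$.

If the non-increasing function $\|Z_t-Z^\star\|$ has a positive limit, there is nothing to prove. Otherwise $S_{Z_t}'\to S_\star'$ locally uniformly. Also $\zeta_t\to\zeta^\star$ pointwise on $J$, because $\zeta^\star$ is continuous and each $\zeta_t$ is non-decreasing by \eqref{eq:order}.

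Fix $j$. There is then a compact interval $J'\subset J$, with $x_j$ in its interior, such that the maximum of $S_{Z_t}'$ over the convex hull of $\zeta_t(J')$ is at most $1/j$ for large $t$. On bounded time intervals this maximum is bounded. Apply \eqref{eq:ode} and Gronwall's inequality to $\zeta_t(x')-\zeta_t(x)$, for $x<x_j<x'$ in $J'$. It follows that $\zeta_t$ jumps at $x_j$ by at least $c_je^{-t/j}$, with $c_j>0$.

Since $\zeta^\star$ is Lipschitz on $J'$, we get $|\zeta_t-\zeta^\star|\ge\frac14c_je^{-t/j}$ on an interval with endpoint $x_j$ and length proportional to $e^{-t/j}$. By the choice of $x_j$, $\|Z_t-Z^\star\|^2\ge c_j'e^{-3t/j}$ for large $t$, with $c_j'>0$. As $j$ is arbitrary, the claim follows.
\end{proof}

\begin{remark}\label{rem:iff}
If $S_\star'$ is bounded above, then (B2) is equivalent to $\inf_KS_\star'>0$. Indeed, by \eqref{eq:Sprime}, $dT_\star$ then gives uniformly bounded mass to unit intervals. So the contribution of $\{|b-z|\ge R\}$ to \eqref{eq:Sprime} tends to zero as $R\to\infty$, uniformly in $z$.

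The upper bound on $S_\star'$ is clear for compactly supported $\nu$. For uniformly log-concave $\nu$ it follows from Caffarelli's contraction theorem \cite{Caf}, since $(-\log F_{Z^\star}')''\le1$. A log-concave $\mu$ is equivalent to Lebesgue measure on an interval. It also has a finite Poincar\'e constant, which implies (B1) by Step 1 below. As any limit of the flow is a minimizer, this proves the equivalence stated after Theorem \ref{thm:exp}.

Part (ii) applies, for example, to $\mu$ uniform on $[-1,1]$ and $\nu$ uniform on $\{-1,1\}$, where $Z^\star\sim\gamma_1$ and $S_\star=2\Phi-1$.
\end{remark}

\subsection{The explicit exponent}

We use a theorem of Lewis and Thompson \cite{LT}: if $\rho\le_{disp}\rho'$ and $\gamma$ has a log-concave density, then $\rho*\gamma\le_{disp}\rho'*\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
\emph{Step 1: the tails of $\mu$.} Let $0<p\le\frac12$, and suppose that $x:=Q_\mu(1-p)$ is smaller than $x':=Q_\mu(1-p/2)$. Take a smooth $f$ with $f=0$ on $(-\infty,x]$, $f=1$ on $[x',\infty)$ and $|f'|\le2/(x'-x)$. Then $p/4\le\Var f(X)\le4C_\mu p/(x'-x)^2$. The left tail is treated likewise, and (B1) follows.

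\emph{Step 2: an invariant set.} Let $\mathcal K\subset H$ be the closed convex set of non-decreasing $\lambda^{-1}$-Lipschitz functions of $X$. For $Z\in\mathcal K$ we have $\Law(\lambda Z)\le_{disp}\mu$. Hence $\Law(\lambda(Z+\Gamma))\le_{disp}\mu*\gamma_{\lambda^2}\le_{disp}\nu$, which means that
\begin{equation}\label{eq:elliptic}
dT_Z(b)\ge\lambda\,db,\qquad\text{and so}\qquad S_Z'\ge\lambda.
\end{equation}
For $\varepsilon>0$ let $Z^{(\varepsilon)}:=(\mathrm{id}+\varepsilon S_Z)^{-1}(Z+\varepsilon X)$. This is a non-decreasing function of $X$ with Lipschitz constant $(\lambda^{-1}+\varepsilon)/(1+\varepsilon\lambda)=\lambda^{-1}$, so it lies in $\mathcal K$. The quotient $(Z^{(\varepsilon)}-Z)/\varepsilon=X-S_Z(Z^{(\varepsilon)})$ is dominated by $|DV(Z)|$. It therefore tends to $-DV(Z)$ in $H$ as $\varepsilon\downarrow0$.

Thus $\langle DV(Z),N\rangle\ge0$ for every $N$ in the normal cone of $\mathcal K$ at $Z$. Let $V_{\mathcal K}$ equal $V$ on $\mathcal K$ and $+\infty$ elsewhere. We have shown that $DV(Z)$ is the element of least norm in $\partial V_{\mathcal K}(Z)$. The gradient flow of $V_{\mathcal K}$ moves with minus this element \cite[Theorem 3.1]{Bre}, so it coincides with the Bass flow. Hence $\mathcal K$ is invariant.

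The centred elements of $\mathcal K$ form a compact set, by Arzel\`a--Ascoli and dominated convergence. Since $V$ is invariant under adding constants, $V_{\mathcal K}$ has a minimizer. There the element of least norm vanishes, so $DV=0$. Thus $Z^\star$ exists and belongs to $\mathcal K$, and \eqref{eq:elliptic} gives (B2).

\emph{Step 3: contraction of conditional expectations.} Let $Z\in\mathcal K$. Its law has Poincar\'e constant $c:=C_\mu/\lambda^2$. For bounded measurable $f$ and $g:=f*\phi$ we have $g'(z)^2=\E[\Gamma f(z+\Gamma)]^2\le\Var f(z+\Gamma)$. Therefore
\[
\Var g(Z)\le c\,\E[g'(Z)^2]\le c\,\big(\Var f(Z+\Gamma)-\Var g(Z)\big).
\]
So $\E[\,\cdot\,|X]$, acting on centred square-integrable functions of $Z+\Gamma$, has squared norm at most $c/(1+c)$. The same holds for its adjoint, which gives
\begin{equation}\label{eq:contraction}
\|h-\E[h|Z+\Gamma]\|^2\ge\frac{\Var h}{1+c}\qquad(h\in H).
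\end{equation}

\emph{Step 4: coercivity.} Let $Z_0\in\mathcal K$. Put $h:=Z_t-Z^\star$ and $Z^\theta:=Z^\star+\theta h\in\mathcal K$ for $\theta\in[0,1]$. Let
\[
g_\theta(b):=\frac{\E[h\,\phi(b-Z^\theta)]}{\E[\phi(b-Z^\theta)]}=\E[h\,|\,Z^\theta+\Gamma=b].
\]
Fix $y\in I$ and write $b_\theta:=b_{Z^\theta}(y)$. The implicit function theorem, applied to $\E[\Phi(b_\theta-Z^\theta)]=F_\nu(y)$, gives $\frac d{d\theta}b_\theta=g_\theta(b_\theta)$. With $\Delta$ defined for the pair $(Z_t,Z^\star)$, it follows that
\[
\E[h\Delta(y)]=\int_0^1\frac d{d\theta}\E[h\,\Phi(Z^\theta-b_\theta)]\,d\theta
=\int_0^1\E\big[\phi(b_\theta-Z^\theta)\,(h-g_\theta(b_\theta))^2\big]d\theta.
\]
Integrate over $y\in I$ and use \eqref{eq:identity}, \eqref{eq:elliptic} and \eqref{eq:contraction}:
\begin{align*}
\langle DV(Z_t),h\rangle
&=\int_0^1\!\!\int\E\big[\phi(b-Z^\theta)(h-g_\theta(b))^2\big]\,dT_{Z^\theta}(b)\,d\theta\\
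&\ge\lambda\int_0^1\|h-\E[h|Z^\theta+\Gamma]\|^2d\theta\ge\frac\lambda{1+c}\|h\|^2.
\end{align*}
This is \eqref{eq:coercive} with $\kappa=\lambda^3/(\lambda^2+C_\mu)$.

\emph{Step 5: optimality.} In \eqref{eq:gauss} take $m^2=a^2+\lambda^2$. The optimal Poincar\'e constant of $\mu$ is $C_\mu=a^2$. The solution $L_t$ increases to the equilibrium $1/\lambda$. At that point the right-hand side of its equation has derivative $-m(1+a^2/\lambda^2)^{-3/2}=-\kappa$. Hence $t^{-1}\log\|Z_t-Z^\star\|\to-\kappa$.
\end{proof}

\begin{remark}\label{rem:examples}
Let $\mu=e^{-f}dx$ and $\nu=e^{-g}dx$ have the same mean, with $f''\ge a^{-2}>b^{-2}\ge g''$ on $\R$. By \cite{Caf}, the monotone maps from $\gamma_{a^2}$ to $\mu$ and from $\nu$ to $\gamma_{b^2}$ are $1$-Lipschitz. So we may take $C_\mu=a^2$. For $\lambda^2=b^2-a^2$ we get $\mu*\gamma_{\lambda^2}\le_{disp}\gamma_{b^2}\le_{disp}\nu$, which also implies $\mu\le_{cx}\nu$. Thus $\kappa=(b^2-a^2)^{3/2}/b^2$.
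\end{remark}

\section{The multidimensional case}

Let $d\ge2$. In this section a \emph{pair} is a couple $p=(\mu,\nu)$ of laws on $[-1,1]^d$ in convex order. Mixtures of pairs are taken componentwise. We call $p$ \emph{simple} if both laws have finite support in the open cube. With $\mathcal V_p$ the Bass functional of $p$, define
\[
G_t(p):=\inf\Big\{\mathcal V_p(\alpha):\int|z|^2d\alpha\le t^2\Big\}-P(p).
\]
By \eqref{eq:dual}, $G_t\ge0$. The infimum is $\mathcal W_2$-continuous in $p$, because
\[
|\MCov(\beta,\rho)-\MCov(\beta,\rho')|\le\Big(\int|z|^2d\beta\Big)^{1/2}\mathcal W_2(\rho,\rho').
\]
For the same reason, \eqref{eq:dual} exhibits $P$ as an infimum of continuous functions. Hence $G_t$ is lower semicontinuous.

\begin{lemma}\label{lem:block}
Let $p$ be simple and $0<\varepsilon<1$.
\begin{enumerate}[label=(\roman*)]
\item For every function $\tilde\omega$ tending to zero and every $j$, there are $t\ge j$ and a simple pair $q$ with $G_t((1-\varepsilon)p+\varepsilon q)>\tilde\omega(t)$.
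\item There is a simple pair $q$ such that $(1-\varepsilon)p+\varepsilon q$ has a martingale coupling which charges $(x,y)$ for all atoms $x$ of its first and $y$ of its second marginal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e_1,e_2$ be the first two unit vectors and $u_\theta:=e_1\cos\theta+e_2\sin\theta$. Let $q_\theta^\circ$ consist of the laws of $se_1$ and $se_1+2s'u_\theta$, where $s,s'$ are independent fair signs.

For $0<\theta<\pi/2$, take a linear form that vanishes at $u_\theta$ but not at $e_1$. It has the same law under both marginals, so it is preserved by every martingale coupling. The only martingale coupling therefore sends $x$ to $x\pm2u_\theta$, and \eqref{eq:static} gives $P(q_\theta^\circ)=4\phi(0)$.

For $\theta=0$ both laws live on the first axis, and the second is uniform on $\{\pm1,\pm3\}$. For small $a>0$, define laws $\pi_{-1}$ and $\pi_1$ on this set by the values of their distribution functions at $-3,-1,1$:
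\[
(\tfrac12-a,\ \tfrac12+2a,\ 1-a)\qquad\text{and}\qquad(a,\ \tfrac12-2a,\ \tfrac12+a).
\]
Their means are $-1$ and $1$ and their average is uniform, so they form a martingale coupling. On the line, $\MCov(\rho,\gamma_1)=\int\mathcal I(F_\rho(y))\,dy$ with $\mathcal I:=\phi\circ\Phi^{-1}$. The value of this coupling is thus $2[\mathcal I(\frac12-a)+\mathcal I(\frac12+2a)+\mathcal I(a)]$. It exceeds $4\phi(0)$ for small $a$, since $\mathcal I'(0+)=\infty$. Hence $P(q_0^\circ)>4\phi(0)$.

Choose $\ell\in(0,1)$ such that $p$ is supported in $\{x_1<\ell\}$. Let $q_\theta$ be the image of $q_\theta^\circ$ under a fixed homothety which maps the closed ball of radius $3$ into $(\ell,1)\times(-1,1)^{d-1}$. Put $p_\theta:=(1-\varepsilon)p+\varepsilon q_\theta$. The convex function $|x_1-\ell|$ has the same integral under both marginals of $p_\theta$. So no martingale coupling moves mass across $\{x_1=\ell\}$, and \eqref{eq:static} gives $P(p_\theta)=(1-\varepsilon)P(p)+\varepsilon P(q_\theta)$.

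It follows that $c:=P(p_0)-P(p_\theta)$ is positive and independent of $\theta\in(0,\pi/2)$. Choose $t\ge j$ with $\tilde\omega(t)<c$. By continuity of the infimum in the definition of $G_t$,
\[
\lim_{\theta\downarrow0}G_t(p_\theta)=G_t(p_0)+c>\tilde\omega(t).
\]
So we may take $q=q_\theta$ with $\theta>0$ small.

(ii) Let $p=(\mu,\nu)$. Let $\Sigma$ consist of $\supp\nu$ and the vertices of a cube $[-\ell,\ell]^d$, $\ell<1$, which contains both supports in its interior. Each $x\in\supp\mu$ is the barycentre of a law $\varrho_x$ with support exactly $\Sigma$. Take $q:=(\mu,\int\varrho_x\,\mu(dx))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
We may assume that $\omega$ is non-increasing and bounded by $1$. Put
\[
\bar\omega(t):=\frac1t+\frac1t\int_0^t\sqrt{\omega(u)}\,du,\qquad\tilde\omega:=\sqrt{\bar\omega}.
\]
Then $\omega\le\bar\omega\to0$.

\emph{Construction.} Start from any simple pair $p^0$. To obtain $p^j$ from $p^{j-1}$, first apply Lemma \ref{lem:block}(i), which provides a time $t_j\ge j$. Then apply part (ii), with a weight so small that still $G_{t_j}(p^j)>\tilde\omega(t_j)$. This is possible by lower semicontinuity. For the same reason there is $\delta_j\in(0,\frac12)$ such that the inequality holds for all pairs within total variation distance $\delta_j$ of $p^j$. We choose both weights of stage $n$ smaller than $4^{-n}\min(1,\delta_1,\dots,\delta_{n-1})$.

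The pairs $p^j$ then converge in total variation to a pair $p=(\mu,\nu)$, and $G_{t_j}(p)>\tilde\omega(t_j)$ for all $j$. The laws $\mu$ and $\nu$ are carried by the increasing unions of the atoms of the $p^j$. For each $j$, $p$ is a mixture of $p^j$, with positive weight, and another pair. By Lemma \ref{lem:block}(ii), every couple of atoms of $\mu$ and $\nu$ is therefore charged by a martingale coupling. So $p$ is irreducible.

\emph{The value.} For any $Z_0\in H$ we have
\[
\|Z_t-Z_0\|^2\le t\int_0^t\|DV(Z_u)\|^2du\le t\,(V(Z_0)-P).
\]
Thus $\|Z_t\|\le t$ for large $t$. Since $V(Z)\ge\mathcal V_p(\Law(Z))$, for large $j$ we obtain
\begin{equation}\label{eq:slow}
V(Z_{t_j})-P\ge G_{t_j}(p)>\sqrt{\bar\omega(t_j)}.
\end{equation}
This proves the first assertion.

\emph{The martingale.} By \eqref{eq:grad}, $\E[\Gamma\cdot Y_{Z_u}]=V(Z_u)+\frac12\frac d{du}\|Z_u\|^2$, while $\E[\Gamma\cdot M_1^\star]=P$. Integrating, and using that $V(Z_u)$ is non-increasing, we get
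\[
t\,(V(Z_t)-P)\le\tfrac12\|Z_0\|^2+\sqrt d\int_0^t\|Y_{Z_u}-M_1^\star\|\,du.
\]
Suppose that $\|Y_{Z_u}-M_1^\star\|_1=O(\omega(u))$. These variables are uniformly bounded, so $\|Y_{Z_u}-M_1^\star\|=O(\sqrt{\omega(u)})$. Then $V(Z_t)-P=O(\bar\omega(t))$, which contradicts \eqref{eq:slow}.
\end{proof}

\end{document}
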